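# Dynamics of a sum of randomly rotated matrices at all times

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a Hamiltonian $H=A+B$ is the sum of two independent Haar-rotated $N\times N$ matrices, part of the observable $A$ never relaxes. Bellitti, Morampudi and Laumann computed $\langle A(t)A(0)\rangle$ and its late-time value by sending $N\to\infty$ first. We prove that the order of the limits is immaterial, for correlators of every order. We assume that the spectra are uniformly bounded and have limiting distributions, neither a point mass and at least one supported on three or more points. Then every multi-time correlator of polynomials in $A$ and $B$ converges in mean to its large-$N$ value, uniformly in all its times. At widely separated times the observables become free with amalgamation over the energy, which determines the late-time value of every out-of-time-ordered correlator. If both limiting distributions have exactly two points, uniform convergence can fail. We do not obtain a rate of convergence.

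## I. Introduction

Let an isolated quantum system have the Hamiltonian
$$H=A+B,\qquad A=U_1A_N^0U_1^*,\quad B=U_2B_N^0U_2^*,$$
where $U_1,U_2$ are independent Haar unitaries and $A_N^0,B_N^0$ are deterministic Hermitian $N\times N$ matrices. For how long does it follow its large-$N$ dynamics?

Bellitti, Morampudi and Laumann [1] found the large-$N$ two-point function of $A(t)=e^{itH}Ae^{-itH}$ and its late-time constant. For Gaussian matrices they also found the out-of-time-ordered correlator (OTOC). Their calculation takes $N\to\infty$ at fixed $t$. They point out the obstacle to reversing the limits: the eigenvectors of $H$ are correlated with $A$.

We make one assumption throughout.

**(S)** The norms of $A_N^0,B_N^0$ are bounded and their spectral distributions converge weakly to $\mu_A,\mu_B$. Neither limit is a point mass, and one of them, say $\mu_A$, has at least three points in its support.

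Write $\langle X\rangle=N^{-1}\operatorname{Tr}X$ and $\|X\|_2^2=\langle X^*X\rangle$. The disorder average $\mathbb E$ is always shown explicitly. Let $(\mathcal M,\tau)$ be the von Neumann algebra generated by free variables $a,b$ with laws $\mu_A,\mu_B$. Almost surely, the mixed moments of $A,B$ converge to those of $a,b$ [2].

Let $\mu$ be the law of $h=a+b$, let $\mathcal H\cong L^\infty(\mu)$ be the algebra of functions of $h$, and let $\mathcal E$ be the trace-preserving conditional expectation onto $\mathcal H$. Thus $\mathcal E[y]$ is the microcanonical average of $y$, and we call $y$ *centered* if it vanishes. Algebras containing $\mathcal H$ are *free over $\mathcal H$* if a product of centered elements is centered whenever neighboring factors come from different algebras. This rule determines all their mixed moments.

For noncommutative polynomials $X_1,\dots,X_k$ in $A,B$, with counterparts $x_j\in\mathcal M$, set
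$$C_N(\mathbf t)=\langle X_1(t_1)\cdots X_k(t_k)\rangle,\qquad C_\infty(\mathbf t)=\tau\big(x_1(t_1)\cdots x_k(t_k)\big).$$

**Theorem 1.** *Assume (S).*

*(a) The large-$N$ limit is uniform in time:*
$$\boxed{\ \lim_{N\to\infty}\ \sup_{\mathbf t\in\mathbb R^k}\ \mathbb E\,\big|C_N(\mathbf t)-C_\infty(\mathbf t)\big|=0.\ }$$

*(b) Let $s_1,\dots,s_l$ be deterministic times, and let $N\to\infty$ and $\min_{i\ne j}|s_i-s_j|\to\infty$ at any relative speed. For any labels $i_1,\dots,i_k$,*
$$C_N(s_{i_1},\dots,s_{i_k})\longrightarrow\tau\big(x_1^{(i_1)}\cdots x_k^{(i_k)}\big)\quad\text{in mean},$$
*where the superscripts refer to $l$ copies of $\mathcal M$ that are free over $\mathcal H$.*

The theorem extends [1] in two ways. First, their two-point formula holds up to $o(1)$ at every time, including the Heisenberg scale $t\sim N$ and beyond. Second, late-time values are obtained at every order, for non-Gaussian spectra too. For example, with $\bar a=\mathcal E[a]$ and $\sigma^2=\mathcal E[a^2]-\bar a^2$,
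$$\tfrac12\big\langle|[A(t),A]|^2\big\rangle\longrightarrow\int\sigma^4\,d\mu+\big\|[\bar a(h),a]\big\|_2^2. \tag{1}$$
Atoms, outliers and arbitrary spectral edges are allowed. The three-point condition cannot be dropped.

Rigorous thermalization results with explicit errors are known for Wigner matrices [3,4], polynomials in them [5] and deformed Wigner matrices [6]. They concern fixed times or have errors that grow with time. Eigenstate thermalization is known for deformed Wigner matrices [7], and the present model has a bulk local law and universal local statistics [8]. Late-time freeness has been argued from the eigenstate thermalization ansatz in [9]. We know of no earlier uniform-in-time result for this model, even for $k=2$.

The closest work in method is that of Jekel and Kunnawalkam Elayavalli [10]. Building on Houdayer and Ioana [11], they prove that approximate commutants of *independent* Haar unitaries are free. We borrow their ultraproduct formulation and their use of the small dimension of an approximate commutant. Here the observables are correlated with $H$, and we replace their concentration argument by flows that leave an energy window of $H$ unchanged.

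Section II proves that the commutant of $H$ is asymptotically free from $A,B$ over the energy. Section III proves that the eigenvalues dephase at every large time. Section IV combines these results and treats examples, and Section V introduces temperature.

## II. Exact Analysis

Fix a free ultrafilter on $\mathbb N$. Let $\mathbf M$ be the algebra of norm-bounded sequences of $N\times N$ matrices, modulo those whose 2-norm tends to zero along the ultrafilter. It is a von Neumann algebra with trace $\tau=\lim\langle\cdot\rangle$, and almost surely $A,B$ generate a copy of $\mathcal M$ in it. We keep the notation $\mathcal E$ for the conditional expectation from $\mathbf M$ onto $\mathcal H$. Let $\mathcal C$ be the commutant of $h$ in $\mathbf M$. It contains $(e^{it_NH})_N$ for every sequence $t_N$.

**Theorem 2.** *Assume (S). Almost surely, for every free ultrafilter, $\mathcal M$ and $\mathcal C$ are free over $\mathcal H$.*

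### A. Frequency space input

Let $m(z)=\int(z-x)^{-1}d\mu(x)$. There are analytic self-maps $\omega_A,\omega_B$ of the upper half-plane such that [12,13]
$$m=\int\frac{d\mu_A(y)}{\omega_A-y}=\int\frac{d\mu_B(y)}{\omega_B-y},\qquad \omega_A+\omega_B-z=\frac1m, \tag{2}$$
$$\tau\big(f(a)(z-h)^{-1}\big)=\int\frac{f(y)\,d\mu_A(y)}{\omega_A(z)-y}. \tag{3}$$

The measure $\mu$ has no singular continuous part, and each $\omega$ continues analytically through any real point where it has a nonreal boundary value [13, Theorems 3.3 and 4.1]. Since neither $\mu_A$ nor $\mu_B$ is a point mass, (2) shows that these points are the same for $\omega_A$ and $\omega_B$. They form an open set $\mathcal R$, which by (2) carries the absolutely continuous part of $\mu$. On $\mathcal R$ we write $m=\phi-i\pi\rho$, where $\rho>0$ is the density. For $x\in\mathcal R$, let $\nu_x$ be the probability measure proportional to $|\omega_A(x)-y|^{-2}d\mu_A(y)$.

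Every atom of $\mu$ has the form $a_0+b_0$, with mass $\mu_A\{a_0\}+\mu_B\{b_0\}-1$ [14]. Comparing traces, its eigenprojection is $1_{\{a_0\}}(a)\wedge1_{\{b_0\}}(b)$. This projection is central in $\mathcal M$, and $\mathcal M$ acts on its range by scalars.

### B. Eigenvectors of the free model

For a finite set $F\subset\mathcal R$, put $\varpi(x)=\prod_{y\in F}(x-y)$ and
$$Q_0=\varpi(h)^2+a\,\varpi(h)^2a .$$

**Lemma 3.** *There is $c>0$ such that $Q_0\ge4c$ in $\mathcal M$. For large $N$ the same bound holds for free variables with the spectral distributions of $A_N^0,B_N^0$.*

*Proof.* In $L^2(\mathcal M)$, let $p$ project onto the reduced words beginning with a function of $a$, and let $q=1-p$. For continuous $f$,
$$qf(a)q=\mu_A(f)\,q,\qquad pf(b)p=\mu_B(f)\,p. \tag{4}$$
If the lemma fails, take a Hilbert space ultraproduct of approximate null vectors. This gives bounded operators satisfying (4) and a vector $v\ne0$ with $v,av\in\ker\varpi(h)$. We show that this is impossible.

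Fix $x\in F$ and introduce the centered resolvents, as in [15]:
$$\alpha=m^{-1}(\omega_A-a)^{-1}-1,\qquad \beta=m^{-1}(\omega_B-b)^{-1}-1 .$$
By (2), $\mu_A(\alpha)=\mu_B(\beta)=0$, $\mu_A(|\alpha|^2)=r$ and $\mu_B(|\beta|^2)=1/r$, where $r=\operatorname{Im}\omega_B/\operatorname{Im}\omega_A$.

Suppose $hv_x=xv_x$, and set $u=(\omega_A-a)v_x$ and $w=(\omega_B-b)v_x$. Then $u+w=v_x/m$, so $w=\alpha u$ and $u=\beta w$. By (4),
$$qw=q\alpha\,pu,\qquad pu=p\beta\,qw,\qquad \|q\alpha\|^2\le r,\qquad\|p\beta\|^2\le1/r .$$
Hence $\|qw\|^2=r\|pu\|^2$. Expanding the squared norms of the differences now gives $r\,pu=\alpha^*qw$ and $qw=r\beta^*pu$. So $\zeta_-=qw$ satisfies $\beta^*\alpha^*\zeta_-=\zeta_-$.

Repeating this with $\bar\omega_A,\bar\omega_B$ gives $\zeta_+\in\operatorname{ran}q$ with $\beta\alpha\zeta_+=\zeta_+$. Subtracting the two versions of $qw$, and of $pu$, yields
$$2i\operatorname{Im}\omega_B\;v_x=(1+\alpha^*)\zeta_--(1+\alpha)\zeta_+ . \tag{5}$$

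We claim that vectors $\zeta,\zeta'$ with different labels $(x,\pm)$ are orthogonal. Let $\alpha,\beta$ and $\alpha',\beta'$ be the functions attached to the labels, conjugated for the sign $-$. By (4),
$$(\zeta,\zeta')=(\beta\alpha\zeta,\beta'\alpha'\zeta')=\mu_A(\bar\alpha\alpha')\,\mu_B(\bar\beta\beta')\,(\zeta,\zeta').$$
If $(\zeta,\zeta')\neq0$, the unit vectors $\alpha\otimes\beta$ and $\alpha'\otimes\beta'$ of $L^2(\mu_A\otimes\mu_B)$ must coincide. For $\omega\ne\omega'$, the functions $1,(\omega-y)^{-1},(\omega'-y)^{-1}$ are linearly independent on any three points. Therefore $\omega_A=\omega_A'$. It follows that $m=m'$, $\alpha=\alpha'$, $\beta=\beta'$ and $\omega_B=\omega_B'$, so the labels agree by (2).

By this orthogonality, (4) and (5), the compression of $f(a)$ to $\ker\varpi(h)$ is block diagonal, and equals the scalar $\nu_x(f)$ on $\ker(h-x)$. Decompose $v=\sum_{x\in F}v_x$. Since $av\in\ker\varpi(h)$, computing $\|av\|^2$ in two ways gives
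$$\sum_x\Big(\int y\,d\nu_x\Big)^2\|v_x\|^2=\sum_x\Big(\int y^2d\nu_x\Big)\|v_x\|^2 .$$
Every $\nu_x$ has positive variance, so $v=0$. ∎

### C. Vector fields and energy windows

Choose a real $g\in C_c^\infty(\mathbb R)$ vanishing on an open set $O$ with $F\subset O\subset\mathcal R$. We call $O$ a *window*. Take $g$ so close to $\varpi$, on an interval containing all the spectra, that
$$Q=G^2+AG^2A,\qquad G=g(H),$$
is always within $c$ of $Q_0(A,B)$ in norm. Let $S$ be obtained by applying to $Q$ a fixed $C_c^\infty$ function equal to $1/x$ on $[c,\sup\|Q\|]$. In $\mathcal M$ we have $Q\ge3c$ and $QS=1$.

We write $\chi[x,y]$ and $\chi[x,y,z]$ for divided differences. The derivative of $\chi(H)$ multiplies matrix entries, in an eigenbasis of $H$, by $\chi[x,y]$. Since
$$\chi[x,y]\,g(x)g(y)=0\qquad\text{for }\chi\in C_c^\infty(O), \tag{6}$$
a variation of $H$ of the form $G(\cdots)G$ leaves these $\chi(H)$ unchanged.

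*Smooth expressions.* By this we mean integrals of words of bounded length in $A$, $B$, $e^{isH}$, $e^{isQ}$ and auxiliary matrices $D_j$, against complex measures with finite moments of all orders in the parameters $s$. Examples are $G$ and $S$. For bounded $D_j$, a smooth expression is bounded and Lipschitz in operator norm, uniformly in $N$. It is a uniform limit of polynomials, so it can be evaluated in $\mathbf M$.

*Divergence.* A pair of matrix-valued functions $K_1,K_2$ defines a complex vector field $\xi$ on $U(N)^2$ by $\xi U_j=K_jU_j$. Then
$$\xi H=[K_1,A]+[K_2,B].$$
The real part of $\xi$ is given by the anti-Hermitian parts of the $K_j$. It moves $H$ by the Hermitian part of $\xi H$, and its divergence is $\operatorname{Re}\operatorname{div}\xi$.

Multiply tensors by the rule $X(P\otimes P')Y=XP\otimes P'Y$. Let $d_1,d_2$ be the derivations with
$$d_1A=1\otimes A-A\otimes1,\qquad d_2B=1\otimes B-B\otimes1,$$
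and $d_1B=d_2A=d_iD_j=0$. They act on exponentials by Duhamel's formula. Summing over matrix units, with the $D_j$ held fixed, gives the divergence with respect to Haar measure:
$$\operatorname{Div}\xi:=N^{-2}\operatorname{div}\xi=\big(\langle\cdot\rangle\otimes\langle\cdot\rangle\big)(d_1K_1+d_2K_2). \tag{7}$$

*Prescribing the variation of $H$.* Let $\Gamma$ be the derivative of $g$ at $H$, so that $[G,X]=[H,\Gamma X]$. For a matrix $Z$ put
$$R(Z)=SZ+ASZA,\qquad \mathcal L_2Z=-\Gamma\big(GR(Z)\big),\qquad \mathcal L_1Z=\mathcal L_2Z-G^2ASZ .$$
Expanding $[G,GR(Z)]+[A,G^2ASZ]$ gives
$$\Lambda Z:=[\mathcal L_1Z,A]+[\mathcal L_2Z,B]=QSZ-G\,R(Z)\,G. \tag{8}$$
Denote the field $(\mathcal L_1Z,\mathcal L_2Z)$ by $\xi_Z$. When $QS=1$, it moves $H$ by $Z$, up to a term that does not affect the window.

Each $\mathcal L_j$ is an integral of maps $Z\mapsto PZP'$. In $\operatorname{Div}\xi_Z$, the terms where the derivative hits $P$ or $P'$ sum to $\langle\Xi_NZ\rangle$. Here $\Xi_N$ is an integral of words multiplied by normalized traces of words, with no $D_j$. It is uniformly bounded, and almost surely represents a deterministic element $\Xi\in\mathcal M$.

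For the remaining terms we use the cyclicity identity
$$\operatorname{Tr}^{\otimes2}\!\big(PY_1(1\otimes A-A\otimes1)Y_2P'\big)=\operatorname{Tr}^{\otimes2}\!\big(Y_1(P\otimes P'A-AP\otimes P')Y_2\big).$$
Identify $P\otimes P'$ with the map $Z\mapsto PZP'$. Let $d_\Lambda$ be the derivation that kills the $D_j$ and sends $A,B$ to the tensors of $[\mathcal L_1(\cdot),A]$, $[\mathcal L_2(\cdot),B]$. For a smooth expression $Z$ we obtain
$$\operatorname{Div}\xi_Z=\langle\Xi_NZ\rangle+\big(\langle\cdot\rangle\otimes\langle\cdot\rangle\big)(d_\Lambda Z), \tag{9}$$
$$d_\Lambda H=QS\otimes1-GS\otimes G-GAS\otimes AG. \tag{10}$$

### D. A volume estimate

For fixed $D_j$, a divergence has mean zero. We need it to vanish even when the $D_j$ are chosen after the sample.

**Lemma 4.** *Let $\mathcal K\subset O$ be compact. Let $K_1,K_2$ be smooth expressions in $A,B,D_1,\dots,D_r$ such that, identically,*
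$$\xi H=GRG+(1-QS)Z$$
*with $R,Z$ smooth expressions. Almost surely, for every free ultrafilter,*
$$(\tau\otimes\tau)(d_1K_1+d_2K_2)=0$$
*for all self-adjoint contractions $D_j\in1_{\mathcal K}(h)\,\mathcal C$.*

*Proof.* We may multiply $\xi$ by $\pm1,\pm i$, so it suffices to bound $\operatorname{Re}\operatorname{Div}\xi$ from above. Fix $\kappa>0$. Write $U=(U_1,U_2)$, and give $r$-tuples of Hermitian matrices the norm $\|D\|_2^2=\sum_j\|D_j\|_2^2$.

The Lipschitz bounds give $\delta>0$, independent of $N$, with the following property. Suppose that $\|D_j\|\le1$, $\|W_j\|\le3\delta$ and $\operatorname{Re}\operatorname{Div}\xi\ge2\kappa$ at $(U,D)$. Run the flow $U(s)$ of $\operatorname{Re}\xi$ with the fixed parameter $D+W$. Then for $0\le s\le\delta$,
$$\operatorname{Re}\operatorname{Div}\xi\ge\kappa,\qquad\|Q_s-Q\|\le c .$$
Here $Q_s$, and later $H_s$, denote the matrices at $U(s)$.

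Choose $\varepsilon\in(0,1)$ with
$$3r\varepsilon/\delta+2r\varepsilon\log(3\sqrt r/\varepsilon)\le\kappa\delta/2 .$$
Choose finitely many real $\chi_l\in C_c^\infty(O)$ with $\sum\chi_l^2\le1$ and equality on $\mathcal K$. Choose nonnegative $\tilde\chi_l\in C_c^\infty(O)$ equal to $1$ on $\operatorname{supp}\chi_l$. Taking short supports with bounded overlap, we arrange that $\sum_l\mu(\tilde\chi_l)^2<\varepsilon$. The map
$$T_HD=\sum_l\chi_l(H)D\chi_l(H)$$
is a contraction in 2-norm.

For $\gamma>0$, let $\Omega_N$ be the compact set of $U$ such that:

1. $Q$ has at most $\gamma N$ eigenvalues below $2c$;
2. $\sum_l\langle\tilde\chi_l(H)\rangle^2\le\varepsilon$;
3. some tuple $D$ of Hermitian contractions has $\|D-T_HD\|_2\le\varepsilon$ and $\operatorname{Re}\operatorname{Div}\xi\ge2\kappa$.

Start the flow from such a pair $(U,D)$. By Weyl's inequality, $1-QS$ has rank at most $\gamma N$ throughout. By (6), each $\chi\in C_c^\infty(O)$ therefore satisfies
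$$\|\chi(H_\delta)-\chi(H)\|_2\le C\|\chi'\|_\infty\sqrt\gamma .$$
Fix $\gamma$, independently of $N$, so small that
$$\|D-T_{H_\delta}D\|_2\le2\varepsilon,\qquad\sum_l\langle\tilde\chi_l(H_\delta)\rangle^2\le2\varepsilon .$$
The range of $T_{H_\delta}$ on Hermitian tuples then has real dimension at most $2\varepsilon rN^2$. Its ball of radius $\sqrt r$ has an $\varepsilon$-net with at most $(3\sqrt r/\varepsilon)^{2\varepsilon rN^2}$ points. This net depends only on the endpoint $U(\delta)$.

Let $v_N$ be the Lebesgue volume of the ball $\|W\|_2\le\delta$. For large $N$, at least half of this ball satisfies $\max_j\|W_j\|\le3\delta$, by convergence of the norm of a GUE matrix. The set of pairs $(U,D+W)$ obtained in this way thus has Haar $\times$ Lebesgue measure at least $\mathbb P(\Omega_N)v_N/2$.

The map $(U,D+W)\mapsto(U(\delta),D+W)$ is injective. By Liouville's formula it multiplies the measure of this set by at least $e^{\kappa\delta N^2}$. On the other hand, $D+W$ lies within $\delta+3\varepsilon$ of the net attached to $U(\delta)$. Hence
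$$\tfrac12\mathbb P(\Omega_N)\,e^{\kappa\delta N^2}\le(1+3\varepsilon/\delta)^{rN^2}(3\sqrt r/\varepsilon)^{2\varepsilon rN^2}\le e^{\kappa\delta N^2/2}.$$

By Borel–Cantelli, almost surely $U\notin\Omega_N$ for large $N$. Conditions 1 and 2 hold for large $N$ by asymptotic freeness, so condition 3 fails. A tuple as in the lemma satisfies $T_hD=D$, so its representatives satisfy $\|D-T_HD\|_2\le\varepsilon$ along the ultrafilter. Thus $\lim\operatorname{Re}\operatorname{Div}\xi\le2\kappa$. Let $\kappa\to0$ along a sequence. ∎

### E. Freeness over the energy

*Proof of Theorem 2.* Take monomials $x_1,\dots,x_k$ in $a,b$ and elements $D_0,\dots,D_k$ as in Lemma 4. Put
$$Y=D_0x_1D_1\cdots x_kD_k ,$$
so that $GY=YG=0$ in $\mathbf M$.

Let $\psi\in C_c^\infty(-1,1)$ be even with integral $1$. Write $\eta^{-1}\psi(v/\eta)=\int\vartheta(s)e^{isv}ds$, so that $\vartheta$ is an even Schwartz function. With $u_s=e^{isH}$, define
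$$K=\int\vartheta(s)\,u_sYu_{-s}\,ds,\qquad Z=[K,H]=-i\int\vartheta'(s)\,u_sYu_{-s}\,ds .$$
By (8), the field $K_j=K-\mathcal L_jZ$ satisfies the hypothesis of Lemma 4. Writing $d=d_1+d_2$ and using (9), we get for each $\eta=1/n$
$$(\tau\otimes\tau)(dK)=\tau(\Xi Z)+(\tau\otimes\tau)(d_\Lambda Z). \tag{11}$$
We now let $\eta\to0$.

*The right side tends to zero.* We have $Z=\ell(\operatorname{ad}_h/\eta)Y$ with $\ell(v)=-v\psi(v)$. The functions $\ell(v/\eta)$ are uniformly bounded and tend to zero at every $v$, including $v=0$. So $\|Z\|_2\to0$ by the spectral theorem, and $\tau(\Xi Z)\to0$.

An elementary tensor $Y'\otimes Y''$ in $d_\Lambda Y$ contributes
$$\iint\ell\Big(\frac{x-y}\eta\Big)\,\mathcal E[Y'](x)\,\mathcal E[Y''](y)\,d\mu(x)d\mu(y).$$
The total of these contributions tends to zero by dominated convergence.

When $d_\Lambda$ hits $u_{\pm s}$, the last two terms of (10) contribute nothing, because $GY=YG=0$. The first term is $1\otimes1$ in $\mathbf M$, and contributes
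$$\int\vartheta'(s)\int_0^s\big[\tau(u_v)\tau(Yu_{-v})-\tau(u_{-v})\tau(Yu_v)\big]\,dv\,ds .$$
The inner integral is even in $s$ and $\vartheta'$ is odd, so this vanishes.

*The left side.* For every expression $x$ in $a,b$ alone, $dx=1\otimes x-x\otimes1$. The terms where $d$ hits $u_{\pm s}$ therefore sum to
$$\int\vartheta(s)\big[\tau(u_sY)\tau(u_{-s})-\tau(u_s)\tau(Yu_{-s})\big]ds=0 .$$
A tensor $Y'\otimes Y''$ in $dY$ contributes
$$\iint\frac1\eta\psi\Big(\frac{x-y}\eta\Big)\mathcal E[Y'](x)\,\mathcal E[Y''](y)\,d\mu(x)d\mu(y)\longrightarrow\int_{\mathcal K}\mathcal E[Y']\,\mathcal E[Y'']\,\rho^2dx .$$
Here we used that $Y'$ begins with $D_0$, so that $\mathcal E[Y']$ is supported in $\mathcal K$.

Replacing $D_0$ by $f(h)D_0$ for arbitrary bounded $f$ turns the limit of (11) into a pointwise identity:
$$\sum_{j=1}^k\Big(\mathcal E[D_0x_1\cdots D_{j-1}]\,\mathcal E[x_jD_j\cdots D_k]-\mathcal E[D_0x_1\cdots D_{j-1}x_j]\,\mathcal E[D_j\cdots D_k]\Big)=0. \tag{12}$$

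*Removing the windows.* Any $k+1$ points of $\mathcal R$ lie in a common window. By compactness, a compact subset of $\mathcal R$ can therefore be cut into finitely many pieces such that any $k+1$ of them lie in a compact subset of one window. Multilinearity extends (12) to all $D_j\in\mathcal C$ supported in that set.

Exhausting $\mathcal R$ extends it to $1_{\mathcal R}(h)\mathcal C$. On the atoms, every summand of (12) vanishes because $x_j$ is a scalar. Finally, Kaplansky density extends it to all $x_j\in\mathcal M$. Only countably many applications of Lemma 4 were needed.

*Conclusion.* Identity (12) is an operator-valued form of Voiculescu's liberation criterion for freeness [16], and we include the induction. Consider an alternating word of centered elements, and assume that all shorter ones are centered.

If the length is even, we may take the adjoint if necessary and write the word as $x_1D_1\cdots x_kD_k$. Put $D_0=1$ in (12). The first term is its conditional expectation, and every other term vanishes by the inductive hypothesis.

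If the length is odd and at least three, write the word as $y_1wy_2$. For $f\in\mathcal H$, we have $\tau(fy_1wy_2)=\tau((y_2fy_1)w)$. Splitting $y_2fy_1$ into its centered part and its part in $\mathcal H$ leaves two shorter words, so this trace vanishes. ∎

## III. The Fermi Sea Approach to Dephasing

Theorem 2 reduces the dynamics to the sums $\langle\chi(H)e^{itH}\rangle$. Weak convergence of the spectrum does not control them uniformly in $t$: equally spaced levels would rephase at $t\sim N$. The next result excludes this.

**Theorem 5.** *Assume (S). For every compact $\mathcal K\subset\mathcal R$,*
$$\sup\big\{\mathbb E|\langle f(H)\rangle-\mu(f)|:\ f\text{ Borel},\ |f|\le1_{\mathcal K}\big\}\longrightarrow0 .$$

We regard the eigenvalues as fermions, as in [17], and show that their kinetic energy is almost minimal. The Pauli principle then forces them close to a filled Fermi sea. That last step adapts standard Thomas–Fermi and Hartree–Fock estimates [18].

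Fix $\theta\in(0,1)$ and a compact interval $J$ inside a window $O$, with $\max_J\rho\le(1+\theta)\min_J\rho$. We prove, for real $f$ and an absolute constant $C$, that
$$\limsup_N\sup_{|f|\le1_J}\mathbb E|\langle f(H)\rangle-\mu(f)|\le C\theta^{1/4}\mu(J). \tag{13}$$
Covering $\mathcal K$ by finitely many nonoverlapping such intervals and letting $\theta\to0$ then proves the theorem.

Choose an open interval $I\supset J$ with $\bar I\subset O$ and $\mu(I)\le(1+\theta)\mu(J)$. Avoiding countably many points, we may assume that its endpoints are almost surely never eigenvalues.

### A. The eigenvalue density

For a fixed self-adjoint polynomial in Haar unitaries and bounded deterministic matrices, the expected normalized trace of a fixed $C_c^\infty$ function of it differs from the free value by $O(N^{-2}\log^2N)$ [19, Theorem 1.1]. By Lemma 3, the expected number of eigenvalues of $Q_0(A,B)$ below $3c$ therefore tends to zero. Hence $\mathbb P(Q\ge2c)\to1$.

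Let $\Theta\in[0,1]$ be a fixed Lipschitz function of $\lambda_{\min}(Q)$, equal to $0$ below $3c/2$ and to $1$ above $2c$. We work with the measure $\Theta^2d\mathbb P$, whose mass tends to $1$. On its support $QS=1$.

Under this measure the eigenvalues in $I$ are almost surely simple. Indeed, the number of distinct eigenvalues is the rank of the real-analytic matrix $(\operatorname{Tr}H^{i+j})_{0\le i,j<N}$, so it is maximal almost everywhere. By (8), a multiple eigenvalue in $I$ would be split by $\operatorname{Re}\xi_P$, with $P$ a rank-one projection in its eigenspace.

Suppose there are exactly $n$ eigenvalues $\lambda_1<\dots<\lambda_n$ in $I$, with eigenprojections $P_i$. The field $\xi_i=\xi_{P_i}$ satisfies $\xi_i\lambda_j=\delta_{ij}$ and moves no other eigenvalue in $O$. Also $|\xi_i\Theta|\le C'$, uniformly in $N$.

By cyclicity, the terms of $\operatorname{div}\xi_i$ in which $P_i$ is differentiated equal the trace, on matrix space, of $P_i'\circ\Lambda$. Here $P_i'$ is the derivative of $P_i$ with respect to $H$. Since $GP_i=0$, we have $P_i'\circ\Lambda=P_i'$. Thus, summing over eigenvalues with multiplicity,
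$$\operatorname{div}\xi_i=N\operatorname{Tr}(\Xi_NP_i)+2\sum_{\lambda\ne\lambda_i}\frac1{\lambda_i-\lambda}.$$

Integrate by parts against $\Theta^2\Phi(\lambda_1,\dots,\lambda_n)$, with $\Phi$ real, smooth and compactly supported in the ordered chamber of $I^n$. There is no boundary term: a cutoff keeping the other eigenvalues away from $\partial I$ is annihilated by $\xi_i$, and can then be removed. On the event of $n$ eigenvalues in $I$ we obtain
$$\mathbb E\,\Theta^2\Big[\partial_i\Phi+\Phi\Big(\sum_{j\le n,\,j\ne i}\frac2{\lambda_i-\lambda_j}-NV_i\Big)\Big]=0, \tag{14}$$
$$V_i=-\operatorname{Re}\operatorname{Tr}(\Xi_NP_i)-\frac2N\sum_{\lambda\notin I}\frac1{\lambda_i-\lambda}-\frac{2\operatorname{Re}\xi_i\Theta}{N\Theta}.$$

Let $\Delta$ be the Vandermonde determinant, and write the law of $(\lambda_1,\dots,\lambda_n)$ on this event as $\Delta^2\varrho_n$. Let $\bar V_i$ be the conditional expectation of $V_i$ given these eigenvalues. Equation (14) says that, in distributions on the chamber,
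$$\partial_i\varrho_n=-N\bar V_i\,\varrho_n .$$
Since $\Theta V_i$ is bounded while $\lambda_i$ stays in a compact subset of $I$, the function $\bar V_i$ is locally square integrable against $\varrho_n$. A measure whose gradient is a measure has a density. It follows that $\varrho_n\in W^{1,1}_{\rm loc}$ and
$$\sqrt{\varrho_n}\in H^1_{\rm loc},\qquad\partial_i\sqrt{\varrho_n}=-\tfrac N2\bar V_i\sqrt{\varrho_n}. \tag{15}$$

### B. The mean force

For $f\in C_c^\infty(I)$, the same calculation and (6) give
$$\operatorname{Div}\xi_{f(H)}=\langle\Xi_Nf(H)\rangle+N^{-2}\sum_{\lambda,\lambda'}f[\lambda,\lambda'].$$
Integrating against $\Theta^2$ and letting $N\to\infty$, we find
$$\tau(\Xi f(h))=-\iint f[x,y]\,d\mu\,d\mu=-2\int f\phi\,d\mu .$$
So $\mathcal E[\Xi]=-2\phi$ on $I$.

For $\chi\in C_c(I)$, the matrices $X_N=\chi(H)(\Xi_N+2\phi(H))$ thus represent a centered element of $\mathcal M$. Their block-diagonal parts $D_N$, with respect to the eigenspaces of $H$, represent an element of $\mathcal C$. By Theorem 2, almost surely
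$$\|D_N\|_2^2=\langle D_N^*X_N\rangle\to0 .$$
Put $\phi_I(x)=\phi(x)-\int_{I^c}(x-y)^{-1}d\mu(y)$. By bounded convergence, every nonnegative $w\in C_c^\infty(I)$ satisfies
$$\frac1N\,\mathbb E\,\Theta^2\sum_iw(\lambda_i)\,|V_i-2\phi_I(\lambda_i)|^2\longrightarrow0. \tag{16}$$

### C. Kinetic energy

Extend $\varrho_n$ symmetrically to $I^n$ and set $\Psi_n=\Delta\sqrt{\varrho_n/n!}$. These functions are antisymmetric, and $\sum_n\|\Psi_n\|^2=\mathbb E\Theta^2$.

First replace $\sqrt{\varrho_n/n!}$ by its minimum $s$ with a constant. Then $\Delta s$ vanishes at collisions, and integration by parts along almost every coordinate line gives
$$\int w(\lambda_i)|\partial_i(\Delta s)|^2=\int w(\lambda_i)\Delta^2|\partial_is|^2-\int s^2\Delta\,\partial_i\big(w(\lambda_i)\partial_i\Delta\big).$$
After summing over $i$, the last term involves the bounded function
$$\frac1\Delta\sum_i\partial_i\big(w(\lambda_i)\partial_i\Delta\big)=\sum_{i<j}w'[\lambda_i,\lambda_j]+2\sum_{i<j<l}w[\lambda_i,\lambda_j,\lambda_l].$$
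Remove the truncation by lower semicontinuity. With (15), Jensen's inequality and (16), this yields
$$\limsup_N\frac1{N^3}\sum_{n,i}\int w(\lambda_i)|\partial_i\Psi_n|^2\le\int w\phi_I^2\,d\mu-\frac13\int_{I^3}w[x,y,z]\,d\mu^{\otimes3}.$$

As a functional of $w$, the triple integral is a compactly supported distribution. Its Cauchy transform is $m_I^3$, where $m_I$ is the Cauchy transform of $\mu|_I$. On $I$ we have $m_I=\phi_I-i\pi\rho$, so this distribution has density $3\phi_I^2\rho-\pi^2\rho^3$ there. The terms containing $\phi_I$ cancel. Letting $w$ decrease to $1_J$, we conclude that
$$\limsup_N\frac1{N^3}\sum_{n,i}\int1_J(\lambda_i)|\partial_i\Psi_n|^2\le\frac{\pi^2}3\int_J\rho^3\le(1+\theta)^2\frac{\pi^2\mu(J)^3}{3|J|^2}. \tag{17}$$

### D. The Pauli principle

The Neumann modes of $J$ have energies $(\pi k/|J|)^2$, $k\ge0$. Let $n_k$ be their occupation numbers, summed over the states $\Psi_n$, and let $L=\lfloor N\mu(J)\rfloor$. Antisymmetry gives $0\le n_k\le1$, and $\sum_kn_k=L+o(L)$. By (17),
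$$\sum_k(k^2-L^2)(n_k-1_{k<L})\le\theta L^3+o(L^3).$$
Every summand is nonnegative. Treating $k\le(1-\sqrt\theta)L$ and the remaining $k<L$ separately gives
$$\sum_{k<L}(1-n_k)\le2\sqrt\theta L+o(L).$$

Let $\Pi$ project $L^2(I)$ onto the first $L$ modes, and put $\Pi'=1-\Pi$. For a one-particle operator $T$, write $\widehat T=\sum_iT_i$. The numbers of holes and of excited particles are
$$\mathcal N_h=L-\widehat\Pi,\qquad\mathcal N_p=\widehat{\Pi'}=n-L+\mathcal N_h .$$
Both have total expectation at most $3\sqrt\theta L+o(L)$.

For real $|f|\le1_J$, split $f=\Pi f\Pi+f\Pi'+\Pi'f\Pi$. The three parts satisfy
$$\begin{aligned}
\|(\widehat{\Pi f\Pi}-\operatorname{Tr}\Pi f)\Psi_n\|^2&\le L\,(\Psi_n,\mathcal N_h\Psi_n),\\
\|\widehat{f\Pi'}\,\Psi_n\|^2&\le n\,(\Psi_n,\mathcal N_p\Psi_n),\\
\|\widehat{\Pi'f\Pi}\,\Psi_n\|^2&\le n\|\Psi_n\|^2+n\,(\Psi_n,\mathcal N_p\Psi_n).
\end{aligned}$$
For the first, diagonalize $\Pi f\Pi$: the operator becomes a combination of $L$ commuting hole projections, with coefficients in $[-1,1]$. The second is the Cauchy–Schwarz inequality. For the third, put $T=\Pi'f\Pi$ and note that for $i\ne j$,
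$$|(T_i\Psi_n,T_j\Psi_n)|=|(T_j^*\Psi_n,T_i^*\Psi_n)|\le\|\Pi_j'\Psi_n\|\,\|\Pi_i'\Psi_n\| .$$

Summing over $n\le3L$, we obtain, uniformly in $f$,
$$\mathbb E\,\Theta^21_{n\le3L}\,\big|\operatorname{Tr}f(H)-\operatorname{Tr}\Pi f\big|^2\le C\sqrt\theta L^2+o(L^2).$$
The event $\{\Theta=1,\ n\le3L\}$ has probability tending to $1$. The diagonal of the kernel of $\Pi$ is $L/|J|$ plus a sum of orthogonal cosines, whose $L^1(J)$ norm is at most $\sqrt L$. Hence
$$\operatorname{Tr}\Pi f=N\mu(f)+O(\theta L+\sqrt L).$$
This proves (13) and Theorem 5. ∎

## IV. Late Time Asymptotics

### A. General case

We first show that, in a single sample, the spectrum of $H$ alone provides a criterion for relaxation.

**Proposition 6.** *Assume (S). Almost surely, the following holds along any sequence $N\to\infty$. Let $s_1,\dots,s_l$ be times, possibly depending on $N$ and on the sample, such that*
$$\langle\chi(H)e^{i(s_i-s_j)H}\rangle\to0\qquad\text{for all }\chi\in C_c(\mathcal R),\ i\ne j. \tag{18}$$
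*Then $C_N(s_{i_1},\dots,s_{i_k})\to\tau(x_1^{(i_1)}\cdots x_k^{(i_k)})$.*

*Proof.* Take any ultrafilter on the sequence, and put $W_i=(e^{is_iH})_N\in\mathcal C$. Conjugation by $W_i$ fixes $\mathcal H$, so it suffices to show that the algebras $W_i\mathcal MW_i^*$ are free over $\mathcal H$.

Let $y_1,\dots,y_n\in\mathcal M$ be centered, let neighboring labels $j_1,\dots,j_n$ differ, and let $f\in\mathcal H$. Then
$$\tau\Big(f\prod_vW_{j_v}y_vW_{j_v}^*\Big)=\tau\Big((W_{j_n}^*fW_{j_1})\,y_1\,(W_{j_1}^*W_{j_2})\,y_2\cdots y_n\Big).$$
The $y_v$ vanish on the atoms, so we may multiply each inner factor $W_{j_v}^*W_{j_{v+1}}$ by $1_{\mathcal R}(h)$. By (18), this makes it centered. Split the first factor into its centered part and its part in $\mathcal H$. Both traces vanish by Theorem 2. ∎

*Proof of Theorem 1.* For (b), Theorem 5 and the Riemann–Lebesgue lemma give (18) in mean. Using a countable dense family of $\chi$, every subsequence has a further subsequence along which (18) holds almost surely. Proposition 6 and bounded convergence finish the proof. By norm approximation, (b) also holds for observables $X_j(u_j)$ with fixed shifts $u_j$.

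For (a), take any $N_n\to\infty$ and $\mathbf t^n\in\mathbb R^k$. Pass to a subsequence along which all differences $t_i^n-t_j^n$ converge in $[-\infty,\infty]$. The times then form clusters, with convergent offsets inside each cluster and diverging distances between clusters. Since $X_j(u)$ is Lipschitz in $u$ uniformly in $N$, part (b) shows that $C_{N_n}(\mathbf t^n)$ converges in mean to a constant. This constant does not depend on the choice of $N_n$.

By asymptotic freeness at fixed times, we can choose another sequence $N_n'\to\infty$ with
$$\mathbb E|C_{N_n'}(\mathbf t^n)-C_\infty(\mathbf t^n)|\le1/n .$$
Thus $C_\infty(\mathbf t^n)$ tends to the same constant, and $\mathbb E|C_{N_n}(\mathbf t^n)-C_\infty(\mathbf t^n)|\to0$. ∎

### B. Example: two-point function and OTOC

Taking imaginary parts in (3) gives $\mathcal E[f(a)](x)=\nu_x(f)$ on $\mathcal R$. With (2), the mean and variance of $\nu_x$ are
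$$\bar a=\frac{\operatorname{Im}(\omega_Am)}{\operatorname{Im}m},\qquad\sigma^2=\frac{|m|^2\operatorname{Im}\omega_A\,\operatorname{Im}\omega_B}{(\operatorname{Im}m)^2}.$$
At an atom $a_0+b_0$ we have $\bar a=a_0$ and $\sigma=0$.

Theorem 1(b) gives $\langle A(t)A\rangle\to\int\bar a^2d\mu$ whenever $N,t\to\infty$. For atomless $\mu$ this is the constant of [1], whose self-energy is $\Sigma_A=\omega_A-1/m$.

The diagonal ensemble has the same limit. The infinite time average of $\langle A(t)A\rangle$ is $\langle DA\rangle$, where $D$ is the block-diagonal part of $A$. Since $D\in\mathcal C$ and $\mathcal E[D]=\bar a$, Theorem 2 gives $\langle DA\rangle\to\int\bar a^2d\mu$ almost surely.

For the OTOC, write the two copies of $a$ as $\bar a(h)+y_1$ and $\bar a(h)+y_2$. Their commutator is
$$y_1y_2-y_2y_1+[y_1,\bar a(h)]+[\bar a(h),y_2].$$
Freeness over $\mathcal H$ makes these four terms orthogonal and gives $\|y_1y_2\|_2^2=\int\sigma^4d\mu$. This proves (1).

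For semicircle laws of variances $\lambda$ and $1-\lambda$, we find $\bar a(x)=\lambda x$ and $\sigma^2=\lambda(1-\lambda)$. The limit (1) becomes
$$\lambda^2(1-\lambda)^2+2\lambda^3(1-\lambda)=\lambda^2(1-\lambda^2),$$
in agreement with the Gaussian calculation in [1].

### C. Example: two binary spectra

Suppose now that $\mu_A$ and $\mu_B$ each have exactly two points in their support. After shifts by constants, $a^2$ and $b^2$ are scalars. The nonzero element $x=i[a,b]$ then anticommutes with $h$, so $x(t)=e^{2ith}x$. Consequently,
$$\tau\big(x(0)\,x(t)\,x(3t)\,x(2t)\big)=\tau(x^4)>0\qquad\text{for all }t .$$

Approximate $\mu_A$ by three-point laws $\mu_A^{(n)}$ with uniformly bounded supports. In each of these models $x=i[h,b]$ is centered. For fixed $n$, Theorem 1(b) therefore shows that the matrix correlator at $t=N$ tends to zero.

Letting $n=n(N)\to\infty$ slowly enough gives matrices with limiting laws $\mu_A,\mu_B$ whose correlator at $t=N$ still tends to zero. So for every pair of two-point laws, Theorem 1(a) fails for some sequence of matrices with those limits.

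## V. Finite Temperature

The thermal correlator is
$$\frac{\langle e^{-\beta H}X_1(t_1)\cdots X_k(t_k)\rangle}{\langle e^{-\beta H}\rangle}.$$
The Boltzmann weight commutes with the evolution, so it can be absorbed into $X_1$. For $\beta$ in a bounded interval it is uniformly approximated by Taylor polynomials, and the denominator stays away from zero.

Under (S), both parts of Theorem 1 therefore hold with $\tau$ replaced by $\tau(e^{-\beta h}\,\cdot\,)/\tau(e^{-\beta h})$, locally uniformly in $\beta$. In particular, the thermal two-point function of $A$ tends to
$$\frac{\int e^{-\beta x}\,\bar a(x)^2\,d\mu(x)}{\int e^{-\beta x}\,d\mu(x)}$$
however $N$ and $t$ tend to infinity.

## VI. Discussion

The supremum in Theorem 1(a) cannot be moved inside the expectation. At finite $N$, recurrences bring $\langle A(t)A\rangle$ arbitrarily close to $\langle A^2\rangle$ at arbitrarily late times. The theorem says that any prescribed late time is unlikely to be a recurrence. Proposition 6 says that a recurrence requires the eigenvalues themselves to rephase.

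The proof gives no rate, so the $1/N$ corrections discussed in [1] are not determined here. We have also not addressed the relaxation exponents or the zero-temperature limit, both of which depend on the spectral edges. Finally, Section III uses the exponent $2$ of the Vandermonde determinant, so orthogonal rotations would need a different dephasing argument.
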